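# NEARLY MINIMAX ROBUST ESTIMATION OF LOCATION IN A DEPENDENT GAUSSIAN MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns estimation of the mean of a stationary, strong mixing Gaussian process with known variance. The univariate distributions may range over contamination, variational, or Kolmogorov neighborhoods of radius $t/\sqrt n$. Andrews (1988) minimized the asymptotic maximum risk in this model over a class of M-estimators. Here the comparison is with all estimators.

The loss is squared error, and the neighborhoods are assumed to leave room for perturbations of the dependence structure of order $n^{-1/2}$. Under these conditions, the best risk available from an M-estimator is shown to be within 1% of the local asymptotic minimax risk. A suitably tuned Huber estimator is within 5%. Both bounds hold for every radius, every boundary correlation sequence admitted by the model, and all three neighborhood systems. It is also shown that the optimal $\psi$ function need not be monotone, and that the optimal M-estimator risks for variational and Kolmogorov neighborhoods can differ.

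## I. INTRODUCTION

Optimality results in robust statistics usually are proved within a class of estimators. One computes the bias and variance attached to an influence function and then chooses the function that balances them best. This leaves two questions. How much could be gained by going outside the class? And how much is lost by replacing the optimal influence function with a simple one?

For independent observations and shrinking neighborhoods, the optimization over influence functions is due to Hampel (1968), Bickel (1981), and Rieder (1994). At the normal location model it yields the estimator of Huber (1964). Optimality among all estimators is known when risk is the larger of the probabilities of overshooting and undershooting (Huber, 1968; Rieder, 1981). For mean squared error, the extension to arbitrary estimators is raised by Rieder (2000, Remark 5.1).

The general tool for the first question is the theory of linear functionals in convex Gaussian experiments. There the best affine estimator has at most 1.25 times the minimax mean squared error (Ibragimov and Khasminskii, 1984; Donoho, 1994), and nonlinear estimators can do strictly better than affine ones (Sacks and Strawderman, 1982). Armstrong and Kolesár (2021) use this theory to bound the efficiency of confidence intervals in locally misspecified moment models. Bonhomme and Weidner (2022) obtain minimum mean squared error results for estimators that satisfy a regularity condition. Li (2026) finds that, under a contamination prior, Bayes rules can improve on the trade-off offered by asymptotically linear estimators.

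Dependence adds the second question, because Huber's $\psi$ function is no longer optimal. Gastwirth and Rubin (1975) study standard robust estimators on dependent data. Portnoy (1977, 1979) finds M-estimators that are optimal to first order in the amount of dependence. The closest work to ours is Andrews (1988), who treats the model

$$Y_j=\theta+\xi_j,\qquad j=1,\dots,n, \tag{1}$$

with errors near a stationary Gaussian process. For contamination (C) and variational (V) neighborhoods he derives an $\varepsilon$-optimal M-estimator from a constrained integral equation. His solution carries over to Kolmogorov (K) neighborhoods if it is monotone. In computations for AR(1) and MA(1) correlations, he finds it to be monotone and close to a Huber function.

We give quantitative answers to both questions in Andrews's model. Let $M$ be the infimum of the asymptotic maximum mean squared error over his M-estimators, $M^{\rm Hub}$ the infimum over Huber estimators, and $R$ the infimum over all estimators. Under his mixing condition and the nondegeneracy Assumption N of Section II, we prove

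$$0.991\,M\le R\le M,\qquad M^{\rm Hub}\le1.05\,R. \tag{2}$$

The constants do not depend on the radius, the correlations, or the choice among C, V, and K. We do not claim that they are sharp. To our knowledge, the first bound is new even for independent observations.

The proof has two main parts. The first constructs mixing processes that lie in the neighborhoods and carry nearly the least possible information about a prescribed perturbation of the marginal distribution. Tilting a process by an additive functional is a familiar device in efficiency theory (Greenwood and Wefelmeyer, 1999; see also Kessler et al., 2001). Here it must be done while respecting the marginal and mixing constraints exactly.

The second part explains why the general factor 1.25 is far too large in this problem. Smoothing or rescaling the argument of a $\psi$ function does not increase its maximum bias. These two variations force the hardest one-dimensional subproblem, in the sense of Donoho (1994), to have a small signal-to-noise ratio. In that range two-point priors are least favorable and affine rules are almost optimal (Casella and Strawderman, 1981; Donoho et al., 1990).

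Section II defines the model and the risk. Section III states the results, and Section IV concludes. The proofs are in an Appendix (Section V).

## II. STATEMENT OF THE PROBLEM

**2.1.** The parameter $\theta$ in (1) lies in an open set $\Theta\subset\mathbb R$. Let $\Phi_{\theta\Omega}$ be the stationary Gaussian law of $(Y_1,Y_2,\dots)$ with mean $\theta$, correlation matrix $\Omega$, and known variance, taken to be one. The standard normal distribution and density are $\Phi$ and $\varphi$, and $\Phi_\theta=N(\theta,1)$.

**2.2.** A positive definite Toeplitz matrix $\Omega^B$ with correlations $\rho_0=1$ and $\rho_j\ge0$ is given. It is called the boundary matrix. The matrix $\Omega$ ranges over a set $\mathcal S$ of positive definite Toeplitz correlation matrices. This set contains $\Omega^B$, and the lag-$j$ correlation of each of its members is at most $\rho_j$ in absolute value. Andrews takes all such matrices.

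For $m\ge1$, let $\Omega_m$ have the tapered correlations $\rho_j^{(m)}=\rho_j(1-j/m)^+$. It is positive definite by Schur's product theorem.

**2.3.** For a process law $F$, define the mixing number
$$\alpha_F(r)=\sup|F(E\cap E')-F(E)F(E')|,$$
where the supremum is over $k$, $E\in\sigma(Y_j:j\le k)$, and $E'\in\sigma(Y_j:j\ge k+r)$.

Fix $t>0$, numbers $\alpha(r)$, and a sequence $d(n)\to0$. For $i=C,V,K$, the neighborhood $\mathcal F^i_n(\theta)$ consists of the laws $F$ with the following properties.

**F1:** $\alpha_F(r)\le\alpha(r)$ for all $r\ge1$.

**F2:** Each univariate marginal $F_j$ satisfies the condition for its system:
$$\begin{aligned}
&\text{(C)}\quad F_j\ge(1-t/\sqrt n)\,\Phi_\theta\ \text{ as measures};\\
&\text{(V)}\quad \sup_E|F_j(E)-\Phi_\theta(E)|<t/\sqrt n;\\
&\text{(K)}\quad \sup_y|F_j(y)-\Phi_\theta(y)|<t/\sqrt n .
\end{aligned}$$

**F3:** For some $\Omega\in\mathcal S$, every bivariate marginal of $F$ is within $d(n)$ of the corresponding marginal of $\Phi_{\theta\Omega}$, in a fixed metric for weak convergence.

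**2.4.** Two assumptions are in force throughout.

**ASSUMPTION MIX:** Each $\Phi_{\theta\Omega}$ with $\Omega\in\mathcal S$ satisfies F1, and $\sum_r\alpha(r)^\tau<\infty$ for some $\tau\in(0,1)$.

**ASSUMPTION N:** (a) $\Omega_m\in\mathcal S$ for all $m$. (b) The inequalities in F1 are strict for each $\Phi_{\theta\Omega_m}$. (c) The metric in F3 is Prokhorov's, and $\sqrt n\,d(n)\to\infty$.

*Comments:* (i) Andrews leaves $\alpha(\cdot)$, $d(\cdot)$, and the metric unspecified. For a lower bound over all estimators, we need them to permit small changes in the dependence structure. Part (a) is automatic for his set $\mathcal S$. Part (b) then holds once $2^{-r}$ is added to any sequence $\alpha(r)$ satisfying MIX.

(ii) The events $\{Y_1>\theta\}$ and $\{Y_{1+j}>\theta\}$ show that $\arcsin\rho_j\le2\pi\alpha(j)$. Hence $\sum_j\rho_j<\infty$. Positive definiteness then gives $\sup_{j\ge1}\rho_j<1$.

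**2.5.** Fix $\theta_0\in\Theta$. For any sequence $T=\{T_n\}$ of measurable, possibly randomized estimators, define

$$r_i(T)=\sup_{\ell,\bar h>0}\ \limsup_{n\to\infty}\ \sup_{|\theta-\theta_0|\le\bar h/\sqrt n}\ \sup_{F\in\mathcal F_n^i(\theta)}E_F\min\{n(T_n-\theta)^2,\ell\}. \tag{3}$$

This is Andrews's criterion for quadratic loss, with a local supremum over $\theta$ added. Without it the estimator $T_n\equiv\theta_0$ would have zero risk. The quantity of interest is
$$R_i=\inf_T r_i(T).$$

**2.6.** Let $Z\sim N(0,1)$. Inner products and norms are those of $L^p(\Phi)$. The orthonormal Hermite polynomials are $H_k$, and we write $x$ for $H_1$. For $0\le r\le1$, put
$$U_rf(y)=Ef(ry+\sqrt{1-r^2}\,Z),$$
so that $U_rH_k=r^kH_k$. On mean-zero functions define

$$A=I+2\sum_{j\ge1}U_{\rho_j}.$$

Then $AH_k=a_kH_k$, where $a_k=1+2\sum_{j\ge1}\rho_j^k\in[1,a_1]$. For odd $f\in L^2$, let

$$b_C(f)=t\|f\|_\infty,\qquad b_V(f)=2t\|f\|_\infty,\qquad b_K(f)=t\,{\rm TV}(f),$$

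where TV is essential total variation. Finally, set

$$J_i(f)=\langle f,Af\rangle+b_i(f)^2,\qquad \Psi=\{\psi\in L^2:\psi\text{ is odd},\ \langle\psi,x\rangle=1\}.$$

**2.7.** Call $\psi\in\Psi$ *regular* if it is bounded and Lipschitz. For $i=K$, require also that $\psi$ and $\psi'$ have bounded variation. The M-estimator $T_\psi$ is the root of $\sum_j\psi(Y_j-\theta)=0$ closest to a uniformly consistent preliminary estimator, or that estimator itself if there is no root.

We use two consequences of Andrews (1988, Theorems 1–4 and 6), whose limit theory is uniform over compact sets of $\theta$. First,

$$r_i(T_\psi)=J_i(\psi)\quad\text{for regular }\psi. \tag{4}$$

Second, the infimum of the risk over his class of weighted, location equivariant M-estimators is
$$M_i=\inf\{J_i(\psi):\psi\text{ regular}\}.$$

## III. THEORETICAL RESULTS

### A. The Optimal M-Estimator

Let $\mathcal Q_i$ be the set of odd $q\in L^2$ such that $\langle q,f\rangle\le b_i(f)$ for all odd $f\in L^2$. For $i=C,V,K$, respectively, this condition is equivalent to

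$$\|q\|_1\le t,\qquad\|q\|_1\le2t,\qquad\sup_y\Big|\int_y^\infty q\,d\Phi\Big|\le t. \tag{5}$$

For necessity, test against ${\rm sgn}\,q$ or against $\pm{\rm sgn}(x)1\{|x|>y\}$. For sufficiency, use Hölder's inequality or integration by parts.

**THEOREM 1:** *For $i=C,V,K$, the functional $J_i$ has a unique minimizer $\psi_i$ on $\Psi$, and $J_i(\psi_i)=M_i$. It is the only $\psi\in\Psi$ with $b_i(\psi)<\infty$ for which*

$$\frac{J_i(\psi)\,x-A\psi}{b_i(\psi)}\in\mathcal Q_i. \tag{6}$$

*For $0<s<1$, the function $U_s\psi_i/s$ is regular and has risk at most $M_i/s^2$. For $i=C,V$, the minimizer itself is regular and satisfies*

$$\psi_i=\Big[M_i\,x-2\sum_{j\ge1}U_{\rho_j}\psi_i\Big]_{-\gamma}^{\gamma},\qquad\gamma=\|\psi_i\|_\infty, \tag{7}$$

*where the brackets denote truncation at $\pm\gamma$.*

*Comment:* Equation (7) is Andrews's integral equation with all lags retained. For C and V, neither truncation of the series nor smoothing of the solution is needed. The theorem rests on standard convex duality, and its main purpose here is to supply the perturbation in (6).

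### B. Comparison with Arbitrary Estimators

Let $\mu(u)$ be the smallest mean squared error for estimating a uniformly distributed sign $s\in\{-1,1\}$ from $s\sqrt u+Z$.

**THEOREM 2:** *Suppose Assumptions MIX and N hold. For $q\in\mathcal Q_i$, put*
$$\beta=\langle q,x\rangle,\qquad u=\langle q-\beta x,\,A^{-1}(q-\beta x)\rangle .$$
*Then*
$$R_i\ge a_1+\beta^2\mu(u). \tag{8}$$

*Comment:* The bound also holds with $\liminf$ in (3). If $\Omega^B=I$, the processes in the proof can be taken to be iid. Thus (8) and the bounds derived from it apply to the classical iid neighborhoods too.

To evaluate (8) at the perturbation (6), write $\psi_i=\sum_{k\text{ odd}}c_kH_k$ and define

$$S=\frac{M_i}{a_1}-1,\qquad D=\sum_{k\ge3}\frac{a_k}{a_1}c_k^2,\qquad v=\frac DS. \tag{9}$$

Here $S$ is the relative excess of the optimal risk over the variance $a_1$ of the sample mean, and $v$ is the share of that excess due to variance. Note that $S-D=b_i(\psi_i)^2/a_1>0$.

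**LEMMA 1:** *For every $t$, $\Omega^B$, and $i$, we have $v\le1/3$. If $v\ge3/13$, then also*
$$\frac S{1+S}\le\frac1{15v-2}.$$

**LEMMA 2:** *If $0\le u\le1/2$ and $v=u/(1+u)$, then*
$$\mu(u)\ge e^{-u/2}(1+u)^{-1/2}(1+0.19v^2).$$

These results combine to give the main theorem.

**THEOREM 3:** *Suppose Assumptions MIX and N hold. For $i=C,V,K$ and every $t>0$, the minimax value of the quadratic risk (3) over all estimators satisfies*

$$0.991\,M_i\le R_i\le M_i.$$

*Comments:* (i) The competing estimators may use the time order of the data, filter the series, test for asymmetry, or depend on $t$ and $\Omega^B$. Such devices can remove at most 0.9% of the optimal M-estimator risk.

(ii) Any computation of $M_i$ now brackets the minimax risk. For example, Andrews's Table 1 reports the value 5.010 for contamination with $t=1$ and AR(1) boundary correlation 0.5. To the accuracy of that computation, $4.96\le R_C\le5.01$.

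### C. Huber Estimators and the Shape of the Optimal Function

The normalized Huber function is
$$\chi_c=[x]_{-c}^{c}/P(c),\qquad P(c)=2\Phi(c)-1.$$
It is regular for all three systems.

**THEOREM 4:** *Let $\psi\in\Psi$ be bounded and continuous. There is a unique $c>0$ with $\|\chi_c\|_\infty=\|\psi\|_\infty$. For this $c$, all three systems, and every boundary matrix,*

$$b_i(\chi_c)\le b_i(\psi),\qquad\langle\chi_c,A\chi_c\rangle\le\langle\psi,A\psi\rangle+0.04\,a_1\le1.04\,\langle\psi,A\psi\rangle .$$

*Comment:* This result does not involve the loss function. Any regular M-estimator can be replaced by a Huber estimator with no increase in maximum bias and an increase of less than 2% in maximum standard deviation. Andrews's computations show smaller losses in his examples. Theorem 4 covers every boundary matrix.

**COROLLARY 1:** *Under Assumptions MIX and N, there is a $c$, depending on $t$, $\Omega^B$, and $i$, such that $r_i(T_{\chi_c})\le1.05\,R_i$.*

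Although the optimal risk is always close to that of a Huber function, the optimal function can have a different shape.

**THEOREM 5:** *There are $t>0$ and ARMA(1,1) boundary correlations $\rho_j=r\zeta^j$ $(j\ge1)$, with $r,\zeta\in(0,1)$, for which $M_K>M_V$. For these values $\psi_V$ is not monotone.*

*Comment:* Andrews identifies the K and V risks provided that $\psi_V$ is monotone. Theorem 5 shows that this proviso cannot be dropped. Theorems 1–4 do not use it. Since $\psi_V$ at radius $t$ equals $\psi_C$ at radius $2t$, monotonicity can fail for contamination neighborhoods as well.

## IV. CONCLUSION

Under Assumptions MIX and N and quadratic loss, restricting attention to M-estimators raises the minimax risk in the dependent Gaussian location model by less than 1%. Restricting further to Huber estimators raises it by at most 5% in total. These bounds are uniform in the radius and the boundary correlations, and they hold even when the optimal $\psi$ function is not monotone. The best constants, and comparable bounds over all estimators for other losses, are not determined here.

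## V. APPENDIX

The subscript $i$ is omitted when it plays no role.

**PROOF OF THEOREM 1:** The functional $b$ is convex and lower semicontinuous on $L^2$, and $I\le A\le a_1I$. Hence $J$ is strictly convex, coercive, and lower semicontinuous. It is finite at $\chi_1$, so it has a unique minimizer $\psi$ on the closed affine set $\Psi$. This minimizer is bounded, since $\|f\|_\infty\le{\rm TV}(f)/2$ for odd $f$.

The function $U_sf$ is an average of affine reparametrizations of $f$. Therefore
$$b(U_sf)\le b(f). \tag{A.1}$$
It follows that $U_s\psi/s$ belongs to $\Psi$ and has $J$-value at most $J(\psi)/s^2$. It is a rescaled Gaussian convolution of a bounded function, which has bounded variation when $i=K$. So it is regular. Letting $s\uparrow1$ shows that $J(\psi)=M$.

By homogeneity,
$$J(f)\ge M\langle f,x\rangle^2\quad\text{for all odd }f, \tag{A.2}$$
with equality at $\psi$. Apply this to $\psi+\epsilon f$, where $b(f)<\infty$. Use $b(\psi+\epsilon f)\le b(\psi)+\epsilon b(f)$ and let $\epsilon\downarrow0$. This gives $\langle Mx-A\psi,f\rangle\le b(\psi)b(f)$, which is (6).

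Conversely, if some $\psi\in\Psi$ satisfies (6), then for every $f\in\Psi$,
$$J(\psi)\le\langle A\psi,f\rangle+b(\psi)b(f)\le\sqrt{J(\psi)J(f)},$$
so $\psi$ is the minimizer.

Now let $i=C$ or $V$, and let $q$ be the function in (6). We have $\langle q,\psi\rangle=b(\psi)\ge\gamma\|q\|_1$. Thus $q\psi=\gamma|q|$ almost everywhere. Hence $\psi=[\psi+b(\psi)q]_{-\gamma}^\gamma$, which is (7). Finally, $|(U_r\psi)'|\le\gamma r/\sqrt{1-r^2}$, and these bounds are summable over $r=\rho_j$, $j\ge1$. So the right side of (7) is Lipschitz. $\square$

**PROOF OF THEOREM 2:** The right side of (8) is continuous in $q$. We may therefore assume that (5) holds with $(1-\eta)t$ in place of $t$, for some $\eta\in(0,1)$. For $s=\pm1$, put
$$p_s=sq+e,\qquad e=\begin{cases}|q|-\|q\|_1,&i=C,\\0,&i=V,K.\end{cases}$$
The function $e$ is even and has mean zero. In case C we have $p_s\ge-(1-\eta)t$.

*Step 1. A Gaussian experiment.* Let $W$ be a centered Gaussian process indexed by mean-zero functions, with covariance $\langle f,Ag\rangle$. Consider the experiment with parameter $(h,s)\in\mathbb R\times\{-1,1\}$ and likelihood ratios
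$$\Lambda_{h,s}=\exp\{W(f_{h,s})-\tfrac12\langle f_{h,s},Af_{h,s}\rangle\},\qquad f_{h,s}=hx/a_1+A^{-1}p_s .$$
The three terms of
$$f_{h,s}=(h+s\beta)x/a_1+sA^{-1}(q-\beta x)+A^{-1}e$$
are orthogonal for this covariance, and the last does not depend on $(h,s)$. The experiment is therefore equivalent to observing independent variables $X_1\sim N(h+s\beta,a_1)$ and $X_2\sim N(s\sqrt u,1)$.

Let $s$ be uniform and let $h\sim N(0,\kappa^2)$ be independent of $s$. Put $\lambda=\kappa^2/(\kappa^2+a_1)$. Given $s$ and the data, $h$ is $N(\lambda(X_1-s\beta),\lambda a_1)$. The quadratic Bayes risk for $h$ is thus
$$\lambda a_1+\lambda^2\beta^2\,\mu\Big(u+\frac{\beta^2}{\kappa^2+a_1}\Big).$$
This tends to the right side of (8) as $\kappa\to\infty$.

Now truncate the loss at $\ell$. As $\ell\to\infty$, each minimal posterior risk increases to the posterior variance, because the near-minimizers stay bounded. So the Bayes risks converge by monotone convergence. For fixed $\ell$, all risk functions are bounded and Lipschitz in $h$ with common constants. The normal prior can therefore be approximated by a finitely supported prior $\pi$.

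It suffices, then, to fix $\ell$ and a finitely supported $\pi$, and to show that $R$ is at least the corresponding Bayes risk. That risk is $E\Gamma(\Lambda)$, where
$$\Gamma(L)=\inf_{z\in\mathbb R}\sum_{h,s}\tfrac12\pi(h)L_{h,s}\min\{(z-h)^2,\ell\}.$$
The function $\Gamma$ is Lipschitz on the nonnegative orthant.

*Step 2. The perturbed processes.* Fix $0<\epsilon\le\eta t/3$. Choose the following objects in order:

1. mean-zero, bounded functions $g_s$ with two bounded derivatives, close in $L^2$ to $A^{-1}p_s$;
2. a Lipschitz function $w:\mathbb R\to[0,1]$ of period one that vanishes near the integers and has $\int_0^1w^2$ close to one;
3. a large integer $m$;
4. an integer $N$ that is large relative to the preceding choices.

Let $A_m$ and $a^{(m)}$ be the analogues of $A$ and $a_1$ for $\Omega_m$. As $m\to\infty$, $A_m\to A$ strongly and $a^{(m)}\to a_1$. Let $P_0$ be the centered Gaussian law of a sequence $\xi$ with correlation matrix $\Omega_m$. Under $P_0$, sets of coordinates at distance at least $m$ are independent.

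Put $\omega_j=w(j/N)$ and
$$G_{s,l}=\sum_{(l-1)N<j\le lN}\omega_jg_s(\xi_j).$$
For large $N$, the indices with nonzero weight in block $l$ lie in an interval $I_l$ at distance more than $m$ from both ends of the block. For each $s$, the variables $G_{s,l}$ are then bounded, centered, and iid under $P_0$. For large $n$, the densities
$$\prod_{l\le L}\big(1+G_{s,l}/\sqrt n\big)\quad\text{on }\sigma(\xi_1,\dots,\xi_{LN}),\qquad L\ge1, \tag{A.3}$$
are positive and consistent. They define a law $P_{n,s}$. Under the parameter $(h,s)$, let $\xi\sim P_{n,s}$ and
$$Y_j=\theta+\xi_j,\qquad\theta=\theta_0+h/\sqrt n .$$

In computing the law of a finite set of coordinates, we may drop from (A.3) every factor whose interval is at distance at least $m$ from that set. At most one factor remains for a single coordinate. Hence $\xi_j$ has density $(1+p_{s,j}/\sqrt n)\varphi$, where
$$p_{s,j}=\sum_k\omega_k\,U_{\rho^{(m)}_{|j-k|}}g_s .$$
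These functions are bounded and continuous, and by periodicity there are finitely many of them. The choices above can be made so that, for all $j$ and $s$,
$$\|p_{s,j}-\omega_jp_s\|_2\le\frac{2m^2\,{\rm Lip}(w)\,\|g_s\|_2}N+\|A_mg_s-p_s\|_2\le\epsilon. \tag{A.4}$$
This gives F2 for V and K.

At most two factors remain for a pair of coordinates. All bivariate laws are therefore within $O(n^{-1/2})$, in total variation, of those of $\Phi_{\theta\Omega_m}$. Assumptions N(a) and N(c) give F3 for large $n$.

*Step 3. The mixing condition.* Consider the past $\{j\le k\}$ and a finite future $\{k+r\le j\le LN\}$. Suppose first that $r\ge2N+3m$. After the irrelevant factors are dropped, the past with its factors is independent under $P_0$ of the future with its factors. The mixing number under $P_{n,s}$ is then zero.

If $r<2N+3m$, delete from (A.3) the factors whose intervals meet $(k-m,k+r+m)$. Their number is bounded, so the law changes by $O(n^{-1/2})$ in total variation, uniformly in $k$ and $L$. The remaining density is the product of a function of $\xi^-=(\xi_j)_{j\le k-m}$ and a function of $\xi^+=(\xi_j)_{k+r+m\le j\le LN}$.

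Let $\varepsilon^-$ be the residual from the $P_0$-regression of the past on $\xi^-$. Let $\varepsilon^+$ be the residual from that of the future on $\xi^+$. Under $P_0$, $\xi^-$ is independent of the whole future and $\xi^+$ of the whole past. Hence the three Gaussian vectors $\xi^-$, $\xi^+$, and $(\varepsilon^-,\varepsilon^+)$ are independent. The remaining density preserves this independence and the law of $(\varepsilon^-,\varepsilon^+)$.

Under that density, the covariance of the indicators of a past event and a future event is consequently a covariance between $[0,1]$-valued functions of $\varepsilon^-$ and of $\varepsilon^+$. Its absolute value is at most $\alpha_{P_0}(r)$. We conclude that
$$\alpha_{P_{n,s}}(r)\le\alpha_{P_0}(r)+O(n^{-1/2}).$$
Only finitely many $r$ are involved, so N(b) gives F1 for large $n$.

*Step 4. Contamination neighborhoods.* In case C, condition F2 requires a pointwise bound, which (A.4) does not provide. Put
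$$k_{s,j}=\big(p_{s,j}+(1-\eta)t\big)^-\varphi .$$
This function is continuous and dominated by a multiple of $\varphi$. Its integral is at most $\epsilon$ by (A.4). By dominated convergence, there is a $\delta_0>0$ such that
$$\bar k_j(y)=\sup_{|\delta|\le\delta_0}\ \sum_{s=\pm1}k_{s,j}(y-\theta_0-\delta)$$
has integral at most $3\epsilon$ for every $j$.

Independently for each $j$, with probability $n^{-1/2}\int\bar k_j$, replace $Y_j$ by a draw from the density proportional to $\bar k_j$. Once $|h|/\sqrt n\le\delta_0$, the new marginal density is at least
$$\Big(1-\frac{3\epsilon}{\sqrt n}\Big)\Big(1-\frac{(1-\eta)t}{\sqrt n}\Big)\varphi(y-\theta)\ge\Big(1-\frac t{\sqrt n}\Big)\varphi(y-\theta).$$
Thus F2 holds. Independent randomization of the coordinates does not increase mixing numbers, and it changes bivariate laws by $O(n^{-1/2})$. So F1 and F3 persist.

The replacement rule does not depend on $(h,s)$. An estimator based on the modified data is therefore a randomized estimator based on the data of Step 2. In all three cases, it remains to evaluate the Bayes risk for those data.

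*Step 5. Likelihood ratios.* Allow the estimator to use $n'=N\lceil n/N\rceil$ observations, and let $\Sigma$ be the $n'\times n'$ section of $\Omega_m$. Take the reference law under which $\xi=Y-\theta_0\mathbf 1$ has law $P_0$. With $\delta=h/\sqrt n$, the likelihood ratio of $(h,s)$ is
$$\exp\{\delta\mathbf 1'\Sigma^{-1}\xi-\tfrac12\delta^2\mathbf 1'\Sigma^{-1}\mathbf 1\}\prod_{l\le n'/N}\Big(1+\frac{G_{s,l}(\xi-\delta\mathbf 1)}{\sqrt n}\Big).$$

The spectral density of $\Omega_m$ is the convolution of that of $\Omega^B$ with a Fejér kernel. It is continuous and positive, so $\Sigma^{-1}$ is bounded uniformly in $n$. The vector $\Sigma\mathbf 1-a^{(m)}\mathbf 1$ has bounded Euclidean norm, and hence so does $\Sigma^{-1}\mathbf 1-\mathbf 1/a^{(m)}$.

Put $\bar\omega=N^{-1}\sum_{j\le N}\omega_j$. Taylor expansion, the law of large numbers, and the identity $Eg_s'(Z)=\langle g_s,x\rangle$ show that the log likelihood ratio equals
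$$\frac1{\sqrt n}\sum_{j\le n'}\Big(\frac{h\xi_j}{a^{(m)}}+\omega_jg_s(\xi_j)\Big)-\frac12\Big(\frac{h^2}{a^{(m)}}+2h\bar\omega\langle g_s,x\rangle+\frac{EG_{s,1}^2}N\Big)+o_P(1).$$

The block sums in the first term are stationary and 1-dependent. These terms are therefore jointly asymptotically normal, with covariance
$$\frac{hh'}{a^{(m)}}+\bar\omega\big(h\langle g_{s'},x\rangle+h'\langle g_s,x\rangle\big)+\frac{EG_{s,1}G_{s',1}}N \tag{A.5}$$
between $(h,s)$ and $(h',s')$. The limiting likelihood ratios have mean one, so the likelihood ratios are uniformly integrable. Hence the Bayes risks converge to the expectation of $\Gamma$ at the limit. That expectation is continuous in the covariance matrix (A.5).

As $N\to\infty$, we have $\bar\omega\to\int_0^1w$, and the last term of (A.5) tends to $\langle g_s,A_mg_{s'}\rangle\int_0^1w^2$. The choices in Step 2 can thus bring (A.5) arbitrarily close to $\langle f_{h,s},Af_{h',s'}\rangle$ on the support of the prior. The limiting Bayes risk is then arbitrarily close to $E\Gamma(\Lambda)$. Since maximum risk dominates Bayes risk, (8) follows.

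If $\Omega^B=I$, no gaps between blocks are needed. One may take $m=N=1$ and $\omega_j\equiv1$, and the processes constructed are iid. $\square$

**PROOF OF LEMMA 1:** All sums are over odd $k$. Put
$$w_k=a_k/a_1,\qquad y_k=\sqrt{w_k}\,|c_k|,\qquad\lambda_k=\sqrt{(k+1)(k+2)}.$$
Then $c_1=1$ and $D=\sum_{k\ge3}y_k^2$.

*Smoothing.* Apply (A.2) to $U_s\psi$ and use (A.1). This gives
$$\sum_ka_kc_k^2(1-s^{2k})\le M(1-s^2).$$
Divide by $1-s^2$ and let $s\uparrow1$. We obtain $\sum_kka_kc_k^2\le M$, that is,
$$D_1:=\sum_{k\ge3}ky_k^2\le S. \tag{A.6}$$
In particular, $v\le1/3$ and $\sum_kkc_k^2<\infty$.

*Rescaling.* Let $\psi^s(y)=\psi(sy)$ and $c_k(s)=\langle\psi^s,H_k\rangle$ for $s>0$. Then $b(\psi^s)=b(\psi)$. Changing variables and differentiating the normal density gives
$$sc_k'(s)=kc_k(s)+\lambda_kc_{k+2}(s).$$
Write
$$\langle\psi^s,A\psi^s\rangle=\|\psi^s\|_2^2+\sum_k(a_k-1)c_k(s)^2.$$
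The series can be differentiated term by term, because $a_k-1$ decays geometrically and $|c_k(s)|\le\|\psi\|_\infty$. The first term has derivative at $s=1$ equal to
$$E\psi(Z)^2(Z^2-1)=2\sum_kc_k(kc_k+\lambda_kc_{k+2}).$$
Here we used $xH_k=\sqrt{k+1}\,H_{k+1}+\sqrt k\,H_{k-1}$ and $\sum_kkc_k^2<\infty$.

By (A.2), the function $J(\psi^s)-Mc_1(s)^2$ has a minimum at $s=1$. Setting its derivative to zero gives
$$\sum_{k\ge1}w_kc_k(kc_k+\lambda_kc_{k+2})=(1+S)(1+\sqrt6\,c_3).$$
The term $k=1$ equals $1+\sqrt6\,c_3$. Therefore
$$\sqrt6\,Sc_3=-(S-D_1)+\sum_{k\ge3}w_k\lambda_kc_kc_{k+2}. \tag{A.7}$$

*Combining the two variations.* The number $w_k$ is the moment of order $k-1$ of the probability measure on $[0,1]$ that assigns mass $\rho_{|j|}/a_1$ to the point $\rho_{|j|}$ for each $j\in\mathbb Z$. Hence $w_3\le1$, and $w_3w_k\le w_{k+2}$ by Chebyshev's association inequality.

Take absolute values in (A.7) and multiply by $\sqrt{w_3}$. Using (A.6), we find
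$$\begin{aligned}
\sqrt6\,Sy_3&\le S-D_1+\sum_{k\ge3}\lambda_ky_ky_{k+2}\\
&\le S-D_1+\tfrac12\sum_{k\ge3}\big[(k+1)y_k^2+(k+2)y_{k+2}^2\big]\\
&=S+\tfrac12(D-3y_3^2).
\end{aligned} \tag{A.8}$$
Also, $S\ge D_1\ge5D-2y_3^2$, so
$$y_3^2\ge(5v-1)S/2.$$
If $v\ge3/13$, the right side is at least $vS/3=D/3$. Then (A.8) gives $y_3^2\le1/6$. Hence $S\le1/(15v-3)$, which is the second assertion. $\square$

**PROOF OF LEMMA 2:** At the value $z$, the observation $s\sqrt u+Z$ has density $e^{-u/2}\cosh(\sqrt u\,z)\varphi(z)$. The posterior variance of $s$ there is ${\rm sech}^2(\sqrt u\,z)$. Thus
$$\mu(u)=e^{-u/2}E\,{\rm sech}(\sqrt u\,Z).$$

For $y>0$, define $k(y)=(e^{y/2}\,{\rm sech}\sqrt y-1)/y^2$. The exit time $\tau$ of standard Brownian motion from $(-1,1)$ satisfies $Ee^{-y\tau/2}={\rm sech}\sqrt y$ and $E\tau=1$. With $X=(1-\tau)/2$, Taylor's formula gives
$$k(y)=E\Big[X^2\int_0^1(1-z)e^{zyX}\,dz\Big].$$
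So $k$ is convex. Direct evaluation gives $k(5/3)=0.06355\ldots$ and $k(2)<0.0621$. By convexity, $k(y)\ge k(5/3)>0.19/3$ for $y\le5/3$.

A change of scale now yields
$$E\,{\rm sech}(\sqrt u\,Z)=(1+u)^{-1/2}\big(1+v^2E[Z^4k(vZ^2)]\big).$$
Apply Jensen's inequality to the probability measure $z^4\varphi(z)\,dz/3$, whose second moment is 5. The last expectation is at least $3k(5v)$. This exceeds $0.19$, since $v\le1/3$. $\square$

**PROOF OF THEOREM 3:** The upper bound follows from (4). For the lower bound, apply Theorem 2 to $q=(Mx-A\psi)/b(\psi)$, where $\psi$ is the minimizer. Since $b(\psi)^2=a_1(S-D)$,
$$u=\frac D{S-D}=\frac v{1-v},\qquad\beta^2=\frac{a_1S^2}{S-D}=a_1S(1+u).$$
Hence
$$R\ge a_1\big[1+S(1+u)\mu(u)\big]. \tag{A.9}$$

Lemma 1 gives $u\le1/2$, so Lemma 2 applies. Using $e^{-z}\ge1-z$, and $\log(1+z)\ge z-z^2/2$ for $z\ge0$, we get $(1+u)\mu(u)\ge1-f(v)$, where
$$f(v)=\frac12\Big(\frac v{1-v}+\log(1-v)\Big)-0.19v^2+0.02v^4 .$$
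Since $M=a_1(1+S)$, inequality (A.9) implies
$$\frac RM\ge1-\frac S{1+S}f(v).$$

The power series $f(v)=0.06v^2+v^3/3+\cdots$ has nonnegative coefficients. So $f$ is increasing and convex. Moreover,
$$f(3/13)=0.00875\ldots<0.009,\qquad f(1/3)=0.02640\ldots<0.027.$$
If $v\le3/13$, then $f(v)<0.009$. On $[3/13,1/3]$, the inequality $f(v)\le0.009(15v-2)$ holds at both endpoints, and hence throughout by convexity. There Lemma 1 gives $Sf(v)/(1+S)\le0.009$. In both cases $R\ge0.991M$. $\square$

**PROOF OF THEOREM 4:** Since $\psi$ is continuous, $1=\langle\psi,x\rangle<\|\psi\|_\infty\sqrt{2/\pi}$. The ratio $c/P(c)$ increases continuously and strictly from $\sqrt{\pi/2}$ to infinity. So $c$ exists and is unique. Write $\chi=\chi_c$ and $P=P(c)$. The bias inequalities follow from
$${\rm TV}(\chi)=2\|\chi\|_\infty=2\|\psi\|_\infty\le{\rm TV}(\psi).$$

We show that
$$\langle\chi,U_r\chi\rangle-\langle\psi,U_r\psi\rangle\le0.04\,r,\qquad0\le r\le1. \tag{A.10}$$
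Summing over $r=\rho_{|j|}$, $j\in\mathbb Z$, and using $\langle\psi,A\psi\rangle\ge a_1$ then proves the theorem. By continuity we may assume $0<r<1$.

Suppose first that $c\ge1.5$. The Hermite expansion shows that the left side of (A.10) is at most $r(\|\chi_c\|_2^2-1)$. By Hampel (1968, Lemma 5), $\chi_c$ has the smallest $L^2$ norm among the members of $\Psi$ bounded by $c/P(c)$. Hence $\|\chi_c\|_2\le\|\chi_{1.5}\|_2$. The formula
$$\|\chi_c\|_2^2=\frac{P-2c\varphi(c)+c^2(1-P)}{P^2}$$
gives $\|\chi_{1.5}\|_2^2=1.037\ldots$, which proves (A.10) in this case.

Now let $c<1.5$. Define
$$p(y)=\Pr\big(|ry+\sqrt{1-r^2}\,Z|<c\big).$$
This function is even and decreases on $(0,\infty)$. Since $(U_r\chi)'=rp/P$, we have $U_r\chi=(r/P)(p(0)x-k)$, where $k$ is odd and
$$k(x)=\int_0^x(x-y)|p'(y)|\,dy\ge0\quad\text{for }x>0.$$
The difference $e=\psi-\chi$ satisfies $\langle e,x\rangle=0$, and $e(x)\le(c-x)^+/P$ for $x>0$. As $U_r$ is positive semidefinite, the left side of (A.10) is at most
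$$-2\langle e,U_r\chi\rangle=\frac{2r}P\langle e,k\rangle\le\frac{4r}{P^2}\iint_{0<y<x<c}(c-x)(x-y)|p'(y)|\varphi(x)\,dy\,dx. \tag{A.11}$$

To bound $p'$ uniformly in $r$, put $\kappa=r/\sqrt{1-r^2}$ and $z(s)=c\sqrt{1+\kappa^2}-\kappa s$. Then
$$|p'(y)|=\kappa^2\int_{-y}^yz(s)\varphi(z(s))\,ds .$$
Fix $y\in(0,c)$ and set $d=c(c-y)$. Since $0\le2\kappa(\sqrt{1+\kappa^2}-\kappa)\le1$, we have for $|s|\le y$
$$z(s)^2-\kappa^2(c-s)^2=c^2-2\kappa\big(\sqrt{1+\kappa^2}-\kappa\big)cs\ge d .$$
Write $z=z(s)$ and $w=z^2-d\ge0$. Then
$$\begin{aligned}
\kappa^2(c-s)^2z\varphi(z)&\le\varphi(0)e^{-d/2}\big[(w^3+dw^2)e^{-w}\big]^{1/2}\\
&\le\varphi(0)e^{-d/2}\big[27e^{-3}+4e^{-2}d\big]^{1/2}\\
&\le0.463\,e^{-0.295d}.
\end{aligned}$$
The last step uses $\varphi(0)\sqrt{27e^{-3}}<0.463$ and $\tfrac12-\tfrac{2}{27}\exp(1)>0.295$.

For $x\ge y$ we have $0.295\,c(c-y)+x^2/2\ge c^2/4$. Integrating $(c-s)^{-2}$ over $[-y,y]$ therefore gives
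$$|p'(y)|\varphi(x)\le0.185\,e^{-c^2/4}\frac{2y}{c^2-y^2}.$$
Insert this into (A.11), and use
$$\int_y^c(c-x)(x-y)\,dx=\frac{(c-y)^3}6,\qquad\int_0^1\frac{y(1-y)^2}{1+y}\,dy=\frac{17}6-4\log2<0.0608 .$$
The right side of (A.11) is then at most
$$0.015\,r\,(c/P)^2\,ce^{-c^2/4}.$$
For $c\le1.5$ we have $(c/P)^2\le(1.5/P(1.5))^2<3$. For all $c$ we have $ce^{-c^2/4}<0.86$. The bound is thus less than $0.04r$. $\square$

**PROOF OF COROLLARY 1:** Theorem 2 with $q=0$ gives $R\ge a_1$. Apply Theorem 4 to $U_s\psi_i/s$. By (4) and Theorems 1 and 3, the resulting Huber estimator has risk at most
$$\frac M{s^2}+0.04\,a_1\le\Big(\frac1{0.991s^2}+0.04\Big)R.$$
This is less than $1.05R$ for $s$ close to one. $\square$

**PROOF OF THEOREM 5:** The correlations $\rho_j=r\zeta^j$ are those of an AR(1) process plus independent white noise. As $\zeta\uparrow1$, the ratio $w_k=a_k/a_1$ tends to $r^{k-1}/k$. For each small $r$, choose $\zeta$ so that $w_3\ge r^2/4$ and $w_5\le r^4$. Choose $t$ so that $4t^2=a_1r^3$.

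For $f_d(x)={\rm sgn}(x(x^2-d))$ with $d\ge0$, direct integration gives
$$\langle f_d,x\rangle=2\varphi(0)(2e^{-d/2}-1),\qquad\langle f_d,x^3-3x\rangle=2\varphi(0)\big(1-2(1-d)e^{-d/2}\big).$$
The second expression changes sign between $d=0$ and $d=0.4$. At a root, normalizing $f_d$ gives a member of $\Psi$ whose third Hermite coefficient is zero and whose supremum is less than $\gamma_1=1.57\sqrt{\pi/2}$. Since $w_k\le r^4$ for $k\ge5$, Theorem 1 gives
$$M_V/a_1-1\le(r^3+r^4)\gamma_1^2 .$$

Suppose that $M_K\le M_V$ along a sequence $r\to0$, and let $c_3=\langle\psi_K,H_3\rangle$. Then
$$\frac{r^2}4c_3^2+r^3\Big(\frac{{\rm TV}(\psi_K)}2\Big)^2\le(r^3+r^4)\gamma_1^2 .$$
Thus $c_3\to0$ and $\limsup{\rm TV}(\psi_K)/2\le\gamma_1$. On the other hand, integration by parts gives
$$2+\sqrt6\,c_3=\int(1+y^2)\varphi(y)\,d\psi_K(y)\le2\varphi(1)\,{\rm TV}(\psi_K).$$
Hence
$$\liminf\frac{{\rm TV}(\psi_K)}2\ge\frac1{2\varphi(1)}>1.64\sqrt{\pi/2}>\gamma_1,$$
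a contradiction. So $M_K>M_V$ for all small $r$. If $\psi_V$ were monotone, we would have $M_K\le J_K(\psi_V)=J_V(\psi_V)=M_V$, which is false. $\square$
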